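# OPTIMAL HARDNESS GAPS FOR SENSITIVITY VERIFICATION OF DECISION TREE ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random forests and boosted trees decide by adding up many small decision trees, and an auditor often needs to know whether a single feature can overturn the decision. This sensitivity problem is NP-hard. In the known reductions, however, the decision is overturned by a vanishing fraction of the total vote, which leaves open whether decisive changes are easy to detect.

We show that they are not. At depth 4, it is NP-hard to distinguish an insensitive forest from one in which a single feature reverses a $1-\varepsilon$ fraction of all votes. Unless P = NP, no smaller depth has this property. At depth $d$, the problem remains NP-hard when the insensitive forest gives the positive class only a $2^{-\Omega(d^2)}$ fraction of the votes on every input. A reduction from Unique Games and a matching rounding algorithm identify the optimal fraction as $2^{-(\kappa+o(1))d^2}$, where

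$$\kappa=\Big(4+2\int_0^1\frac{du}{2^{1/u}-1}\Big)^{-1}\approx 0.21 .$$

## 1 INTRODUCTION

Tree ensembles are standard models for tabular data, including in lending and medicine, where their decisions must be audited. Verifying them is difficult: even deciding whether some input receives a positive score is NP-hard (Kantchelian et al., 2016).

One property that auditors check is sensitivity, which asks whether the predicted class can change when only some designated features change. Ahmad et al. (2025) proved that sensitivity to a single feature is NP-hard for trees of depth 3. They also introduced a confidence parameter, arguing that a change between two confident predictions matters more than a change near the decision boundary. Varshney et al. (2026) extended the hardness to depth 1 by a reduction from subset sum, which needs very large leaf values.

Both reductions produce changes near the boundary. If the range of the score is scaled to $[0,1]$, their witnesses clear the value $1/2$ by an amount that tends to zero as the instance grows. This raises three questions. Is it still hard to detect an almost unanimous reversal? At which depth does this become hard? And how far from the boundary can the insensitive models be?

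To answer them, we say that a pair of inputs has *level* $a$ if the first gets a share $a$ of the vote for the positive class and the second gets a share $a$ for the negative class. Our contributions are as follows.

1. We classify by depth the problem of distinguishing ensembles with a pair of level $a$ from insensitive ones (Theorems 1 and 4). The hardness results need only leaves $\pm1$.

   | Depth | Complexity |
   |---|---|
   | 1 | polynomial for every $a>1/2$ |
   | 2 and 3 | NP-hard for $a=0.51$, polynomial for some $a<1$ |
   | at least 4 | NP-hard for every $a\in(1/2,1)$ |

2. At depth $d$, we prove hardness for level $1-\varepsilon$ against ensembles whose positive share is everywhere below roughly $2^{-d^2/16}$ (Theorem 1). Under the Unique Games Conjecture, we improve this to $2^{-(\kappa-o(1))d^2}$ (Theorem 2).

3. We give an algorithm showing that both the order $d^2$ and the constant $\kappa$ are optimal (Theorem 3).

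A proof of the Unique Games Conjecture has been released as a preprint (OpenAI, 2026). Granting it, Theorem 2 is unconditional. We keep the hypothesis explicit, and Theorems 1, 3 and 4 do not use it.

**Other related work.** MAX-2-SAT has been used to prove exact hardness of an explanation problem for depth-2 forests (arXiv:2612.50564). Our Theorem 1 consists of short reductions from Håstad (2001) and Chan (2016). Theorem 4 builds on knapsack rounding, which Wang et al. (2020) used for stumps, and on robust algorithms for 2-SAT.

The main technical work is in Theorems 2 and 3. The former follows the long-code framework of Khot et al. (2007) and Austrin & Mossel (2009). The latter rounds a linear program independently, in the manner of Trevisan (1998). The new ingredients are the test distribution, the trees that read it, and the coding argument that proves it optimal. Raghavendra (2008) characterizes optimal gaps for constraint problems over fixed domains without evaluating them. Minzer & Zheng (2025) obtain nearly optimal soundness for fixed arity and large alphabets. In our setting the limited resource is the number of threshold tests on a path, and the arity and alphabet size must be traded against each other.

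## 2 PRELIMINARIES

Inputs are points of $\mathbb R^{\mathcal F}$, where $\mathcal F$ is a finite set of features. Logarithms are to base 2.

**Decision Trees.** An internal node carries a guard $f<t$, with $f\in\mathcal F$ and $t$ rational. A leaf carries a rational value. We write $T(x)$ for the value of the leaf reached by $x$, and $\|T\|$ for the largest absolute leaf value, which we assume is nonzero. The depth is the largest number of guards on a path.

**Tree Ensemble Classifiers.** An ensemble has score $c(x)=\sum_i T_i(x)$, and predicts the positive class when $c(x)\ge0$. Put $W=\sum_i\|T_i\|$, $w_i=\|T_i\|/W$ and $P_i=(1+T_i/\|T_i\|)/2$. The *vote share* is

$$P(x)=\sum_i w_iP_i(x)=\frac12+\frac{c(x)}{2W}\in[0,1].$$

A *voting forest* is a list of trees whose leaves are all $\pm1$. For such a forest, $P(x)$ is the fraction of trees that output $+1$. The thresholds used with a feature divide the real line into intervals, called its *cells*.

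**Hard Constraint Problems.** Instances below are lists of constraints, with repetitions allowed. The *value* of an instance is the largest fraction of constraints that one assignment satisfies.

**Fact 1** (Håstad, 2001). Fix $\delta>0$. For linear equations modulo 2 with three variables each, it is NP-hard to distinguish value at least $1-\delta$ from value at most $1/2+\delta$. With two variables each, it is NP-hard to distinguish value at least $3/4-\delta$ from value at most $11/16+\delta$.

**Fact 2** (Chan, 2016). Fix $\delta>0$, $k\ge3$, a finite abelian group $G$, and a subgroup $C\le G^k$ such that any two coordinates of a uniform element of $C$ are uniform on $G^2$. For constraints of the form $(x_{i_1}+b_1,\dots,x_{i_k}+b_k)\in C$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $|C|/|G|^k+\delta$.

A *unique game* is a left-regular bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(v,v')$ if $\ell(v)=\pi_e(\ell(v'))$. The Unique Games Conjecture (UGC; Khot, 2002) states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

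**Noise and Influences.** Let $g$ be a $[0,1]$-valued function on a finite product space $\Omega^R$. The influence $\mathrm{Inf}_r(g)\le 1$ is the expected variance of $g$ in coordinate $r$. It is convex in $g$. The function $N_\gamma g$ is the expectation of $g$ after each coordinate is independently resampled with probability $\gamma$. We use the standard bound $\sum_r\mathrm{Inf}_r(N_\gamma g)\le1/\gamma$.

**The Constant $\kappa$.** For $u\in(0,1]$, put $r=2^{-1/u}$ and define

$$\beta(u)=1+u\log(1-r),\qquad \psi(u)=1-u+\beta(u),\qquad \Psi=\int_0^1\psi(u)\,du .$$

Let $\nu^u(z)=\frac12(1-r)r^{|z|-1}$, a distribution on the nonzero integers. The mean of $1+|z|$ under $\nu^u$ and the entropy of $\nu^u$ are, respectively,

$$\tau(u)=2+\frac r{1-r},\qquad h(u)=1-\log(1-r)+\frac{r}{u(1-r)} .$$

All these functions extend continuously to $u=0$. Direct calculation gives $\psi=\tau-uh$, $\psi'=-h$ and $\psi(1)=0$. In particular, $\psi$ is Lipschitz. Integration by parts yields

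$$\int_0^1 u\,h(u)\,du=\Psi,\qquad \int_0^1\tau(u)\,du=2\Psi,\qquad\text{and hence}\qquad \kappa=\frac1{4\Psi}. \tag{1}$$

## 3 THE GAP SENSITIVITY PROBLEM: MODELING AND HARDNESS

**Definition 3.1.** For $F\subseteq\mathcal F$, an *$F$-pair* is a pair of inputs $(x,x')$ that agree outside $F$. An ensemble is *$F$-sensitive* if some $F$-pair receives two different classes. The *level* of a pair is $\min\{P(x),1-P(x')\}$, and $\lambda(c,F)$ is the largest level of an $F$-pair.

Sensitivity implies $\lambda\ge1/2$, and $\lambda>1/2$ implies sensitivity. The level is a rescaling of the confidence parameter of Ahmad et al. (2025): their $(p,F)$-sensitivity is the condition

$$\lambda(c,F)\ge\frac12+\frac1{2W}\ln\frac{0.5+p}{0.5-p}.$$

Some normalization is needed, because multiplying all leaves by a large number makes any strict sign change look confident after a sigmoid. Their reduction from a formula with $m$ clauses gives $\lambda\le 1/2+O(1/m)$.

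**Definition 3.2.** For $0<s\le1/2<a<1$, the problem $\mathrm{Gap}_d(a,s)$ takes a voting forest $c$ of depth at most $d$ and a feature $f$. It asks to distinguish two cases:

- YES: $\lambda(c,\{f\})\ge a$.
- NO: $P(x)<s$ for every input $x$.

YES instances are $\{f\}$-sensitive, and NO instances are insensitive to every set of features. Each of the following statements therefore strengthens the NP-hardness of single feature sensitivity.

**Theorem 1.** For every $\varepsilon\in(0,1/4)$, the following problems are NP-hard:

1. $\mathrm{Gap}_2(0.51,\ 1/2)$;
2. $\mathrm{Gap}_4(1-\varepsilon,\ 1/2)$;
3. $\mathrm{Gap}_d\big(1-\varepsilon,\ 2^{-\lfloor (d-1)/4\rfloor^2}+\varepsilon\big)$, for every $d\ge9$.

*Proof.* We represent a variable with $q$ values by one feature, whose value is rounded down and clamped to $\{0,\dots,q-1\}$. A tree can read the variable with $\lceil\log q\rceil$ guards. It can check that the variable has a specified value with at most two guards.

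To *gate* a voting forest, take a new feature $f$ and give every tree a new root that outputs $-1$ when $f<1$. This adds one to the depth. If the old vote share was $P_0$, the new one is $P_0\cdot\mathbf 1[x_f\ge1]$, so

$$\lambda(c,\{f\})=\max P=\max P_0. \tag{2}$$

*Part 1.* Take $m$ two-variable equations of value either at least $0.74$ or less than $0.7$. For each equation, include 20 copies of a depth-2 tree that outputs $+1$ exactly when it holds. Add $11m$ stumps that output $+1$ exactly when $f\ge1$, and $19m$ constant trees with value $-1$. If $x$ satisfies a fraction $v(x)$ of the equations, then

$$P(x)=0.4\,v(x)+0.22\cdot\mathbf 1[x_f\ge1].$$

In the first case, some $\{f\}$-pair has $P(x)\ge0.516$ and $P(x')\le0.4$. In the second case, $P<1/2$ everywhere.

*Part 2.* Fix an integer $r\ge2/\varepsilon$, and take $m$ three-variable equations from Fact 1 with $\delta<1/(2r)$. Include $r$ copies of a depth-3 tree for each equation, add $m$ constant trees with value $-1$, and gate the forest. The quantity in (2) is either at least $\frac r{r+1}(1-\delta)\ge1-\varepsilon$ or at most $\frac r{r+1}(\frac12+\delta)<\frac12$.

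*Part 3.* Let $t=\lfloor(d-1)/4\rfloor$, $q=2^t$ and $k=t+2\le q+1$. Choose $k$ pairwise linearly independent linear forms on $\mathbb F_q^2$. Their joint image $C\le\mathbb F_q^k$ satisfies the hypothesis of Fact 2, and $|C|/q^k=2^{-t^2}$.

In a satisfied constraint, the first two variables determine the other $t$. A tree can thus decide a constraint by reading two variables with $2t$ guards and checking the others with at most $2t$ more. Gate these trees, and apply (2) and Fact 2 with $\delta<\varepsilon$. □

Part 3 spends half of each path on reading and half on checking. The optimal construction does both at once. A tree that knows roughly where a feature should lie can confirm this with a few guards, and the same guards reveal a small random offset. The offsets collected so far determine where the next features should lie.

The analysis uses the following lemma, which we derive from known results in Appendix A.1.

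**Lemma 1.** Let $X_1,\dots,X_K$ be random variables on a finite probability space $\Omega$, and let $p\ge1$. Suppose that all real functions $F_j$ with $\mathbb E F_j(X_j)=0$ satisfy

$$\mathbb E\Big(\sum_jF_j(X_j)\Big)^2\le p\sum_j\mathbb E F_j(X_j)^2. \tag{3}$$

Then for all $\gamma,\delta\in(0,1)$ there is a $\theta>0$ with the following property, for every $R$. Let $f_j:\Omega^R\to[0,1]$ depend only on $(X_j(\omega_1),\dots,X_j(\omega_R))$, and suppose that all influences of every $g_j=N_\gamma f_j$ are at most $\theta$. Then

$$\mathbb E\prod_jg_j\le\prod_j(\mathbb E g_j+\delta)^{1/p}+\delta .$$

**Theorem 2.** Assume the UGC. For every $\eta\in(0,\kappa)$, every sufficiently large $d$, and every $\varepsilon\in(0,1/2)$, the problem $\mathrm{Gap}_d\big(1-\varepsilon,\ 2^{-(\kappa-\eta)d^2}\big)$ is NP-hard.

*Proof.* We construct a distribution on tuples, then a shallow tree that recognizes its support, and finally the forest.

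**Choosing the offsets.** For distributions $\nu_1,\dots,\nu_M$ on the nonzero integers, with entropies $H(\nu_b)$, put

$$C=\sum_{b=1}^M\mathbb E_{z\sim\nu_b}(1+|z|),\qquad S=\sum_{b=1}^M(M-b)H(\nu_b).$$

If $\nu_b=\nu^{(M-b+1)/M}$, then $C/M$ and $S/M^2$ tend to $2\Psi$ and $\Psi$ by (1). Hence $S/C^2\to\kappa$. By truncating and perturbing these distributions, we can fix $M$ and finitely supported $\nu_b$ with rational probabilities such that

$$S/C^2>\kappa-\eta/2. \tag{4}$$

Implicit constants in this proof may depend on these choices.

**The tuples.** Let $n\ge2$ be a multiple of all the denominators. Let $G_b$ be the set of length-$n$ sequences whose empirical distribution is exactly $\nu_b$. Stirling's formula gives $\log|G_b|=nH(\nu_b)-O(\log n)$. Give each $G_b$ an arbitrary cyclic group structure, and put $G=G_1\times\dots\times G_M$.

Let $K=Mn$, and identify $j\in[K]$ with a pair $(b,i)\in[M]\times[n]$. We call $b$ the *block* of $j$. Let $A_j$ be the subgroup $G_1\times\dots\times G_{b-1}$ of $G$. Then

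$$\sum_j\log|A_j|=n\sum_b(M-b)\log|G_b|=n^2S-O(n\log n). \tag{5}$$

Put $\rho=1/(Kn)$. We need maps $\phi_j:[D]\to A_j$ such that, for all $j\ne j'$ and every character $\chi$ of $G$ that is nontrivial on $A_j$,

$$\big|\mathbb E_{y_0\in[D]}\ \chi\big(\phi_j(y_0)-\phi_{j'}(y_0)\big)\big|\le\rho. \tag{6}$$

As for random Cayley graphs (Alon & Roichman, 1994), choose all values of the maps independently and uniformly. Each average in (6) then has $D$ independent terms of mean zero and modulus one. By Hoeffding's inequality, (6) fails somewhere with probability at most $4K^2|G|e^{-D\rho^2/4}$. So suitable maps exist with $D=n^{O(1)}$ a power of two.

Let $\omega=(y_0,y)$ be uniform on $\Omega=[D]\times G$. Define $X_0(\omega)=y_0\in\Sigma_0:=[D]$ and, for $j=(b,i)$,

$$X_j(\omega)=\big(y_{<b}+\phi_j(y_0),\ y_{b,i}\big)\in\Sigma_j:=A_j\times\operatorname{supp}\nu_b .$$

Here $y_{<b}=(y_1,\dots,y_{b-1})$, and $y_{b,i}$ is the $i$th entry of the sequence $y_b$. We call the two components of $X_j$ its *address* and its *offset*. The address is uniform on $A_j$ and independent of the offset.

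**Claim 1.** The variables $X_1,\dots,X_K$ satisfy (3) with $p=1+4/n$.

*Proof (of claim).* Define $\tilde F_j(y)=F_j(y_{<b},y_{b,i})$ on $G$, so that $F_j(X_j)=\tilde F_j(y+\phi_j(y_0))$. Write $\tilde F_j=U_j+V_j$, where $U_j$ is the average of $\tilde F_j$ over translations by $A_j$. Then $U_j$ is a mean-zero function of $y_{b,i}$ alone. The Fourier expansion of $V_j$ contains only characters that are nontrivial on $A_j$. Both parts have $L^2$ norm at most $\|\tilde F_j\|$.

For $j\neq j'$ and any real function $Q$ on $G$, Parseval's identity, (6) and Cauchy–Schwarz give

$$\big|\mathbb E\,V_j(y+\phi_j(y_0))\,Q(y+\phi_{j'}(y_0))\big|\le\rho\|V_j\|\|Q\|.$$

Apply this to the pairs $(V_j,\tilde F_{j'})$ and $(V_{j'},U_j)$. Since $U_j$ is invariant under $A_j$, we get

$$\mathbb E\,F_j(X_j)F_{j'}(X_{j'})\le\mathbb E\,U_j(y)U_{j'}(y)+2\rho\|\tilde F_j\|\|\tilde F_{j'}\|.$$

The first term on the right vanishes when $j$ and $j'$ lie in different blocks. Within block $b$, the offsets are sampled without replacement from a fixed multiset, so this term equals $-\langle U_j,U_{j'}\rangle_{\nu_b}/(n-1)$. Its sum over the ordered pairs of distinct indices in the block is

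$$\frac{\sum_j\|U_j\|_{\nu_b}^2-\|\sum_jU_j\|_{\nu_b}^2}{n-1}\le\frac{\sum_j\|\tilde F_j\|^2}{n-1}.$$

Thus (3) holds with the constant $1+1/(n-1)+2\rho K\le1+4/n$. This proves the claim.

**Reading a tuple.** We represent $\Sigma_0$ as in Theorem 1. For $j\ge1$, let $L$ bound the absolute offsets, and assign to each address $a\in A_j$ its own integer multiple $t_a$ of $2L$. The symbol $(a,z)\in\Sigma_j$ is represented by the interval

$$[t_a+z-1,\ t_a+z)\ \text{ if } z>0,\qquad [t_a+z,\ t_a+z+1)\ \text{ if } z<0.$$

All other real values represent an invalid symbol $\bot$. A tree that expects address $a$ first compares the feature with $t_a$, and then moves outwards one unit at a time. It confirms the symbol $(a,z)$ after exactly $1+|z|$ guards.

To recognize the tuples $X(\omega)=(X_0(\omega),\dots,X_K(\omega))$, read $y_0$ by binary search and then process the blocks in order. On reaching block $b$, the tree knows $y_0$ and $y_{<b}$, so it knows which addresses to expect. Keep only the paths followed by the tuples $X(\omega)$ and end them in $+1$. Put a leaf $-1$ on every branch that leaves these paths. The resulting tree accepts exactly the tuples $X(\omega)$ and has depth $\log D+nC$.

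Given $d$, choose the largest admissible $n$ with $1+\log D+nC\le d$. Then $n=d/C-O(\log d)$. Since $|\Omega|=2^{O(n)}$, (4) and (5) show that for all large $d$,

$$s^*:=|\Omega|\prod_{j=1}^K|A_j|^{-1/p}\le2^{-n^2S+O(n\log n)}<\tfrac13\,2^{-(\kappa-\eta)d^2}. \tag{7}$$

Everything constructed so far is a constant of the reduction.

**The forest.** Fix a rational $\gamma\in(0,\varepsilon/(2K+2)]$. Take a unique game, with $\zeta\le\gamma$ to be chosen below. For every right vertex $v'$ and every $0\le j\le K$, the input of the forest encodes a table

$$B_{j,v'}:\Sigma_j^R\to\Sigma_j\cup\{\bot\}.$$

For $j=0$, there is one feature per entry. For $j\ge1$, the table is *folded*, as follows. An element $a\in A_j$ acts on a symbol by shifting its address, acts on strings coordinatewise, and fixes $\bot$. The action on strings is free. We use one feature for a representative $\xi$ of each orbit, and define $B_{j,v'}(\xi+a)=B_{j,v'}(\xi)+a$. A tree reads such an entry by subtracting $a$ from the expected address, at no cost in depth.

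Consider the following random test.

1. Choose a uniform left vertex $v$, and independent uniform edges $e_j=(v,v'_j)$ at $v$ for $0\le j\le K$.
2. Choose $\omega_1,\dots,\omega_R\in\Omega$ independently, and set $\xi_j=(X_j(\omega_r))_{r\in[R]}$. Independently resample each entry of each $\xi_j$ from the law of $X_j$ with probability $\gamma$.
3. Accept if $\big(B_{j,v_j'}(\xi_j\circ\pi_{e_j})\big)_{j=0}^K$ equals $X(\omega^*)$ for some $\omega^*\in\Omega$.

For fixed random choices, step 3 is computed by a tree of depth at most $d-1$. Step 1 has polynomially many equally likely outcomes. Step 2 has a constant number of outcomes, with fixed rational probabilities. By repeating trees, we therefore obtain in polynomial time a voting forest whose vote share is the acceptance probability. We gate this forest. By (2), it remains to bound the largest acceptance probability in the two cases.

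**Completeness.** Suppose that $\ell$ satisfies a $1-\zeta$ fraction of the edges. Use the tables $B_{j,v'}(\xi)=\xi_{\ell(v')}$, which are folded. With probability at least $1-(K+1)(\zeta+\gamma)\ge1-\varepsilon$, all chosen edges are satisfied and no entry in coordinate $\ell(v)$ is resampled. The answers then form $X(\omega_{\ell(v)})$, and the test accepts.

**Soundness.** Suppose that the game has value at most $\zeta$, and fix any input. For $j\ge1$ and $\sigma\in\Sigma_j$, define

$$g_{v',j,\sigma}=N_\gamma\mathbf 1[B_{j,v'}=\sigma],\qquad g_{v,j,\sigma}(\xi)=\mathbb E_{e=(v,v')}\ g_{v',j,\sigma}(\xi\circ\pi_e).$$

The law of $X_j$ is invariant under $A_j$, so folding gives $\mathbb E g_{v,j,\sigma}\le1/|A_j|$. Given $v$ and $\omega_1,\dots,\omega_R$, the answers are independent. Ignoring the answer with $j=0$, the acceptance probability given $v$ is at most

$$\sum_{\omega^*\in\Omega}\mathbb E\prod_{j=1}^K g_{v,j,X_j(\omega^*)}\big(X_j(\omega_1),\dots,X_j(\omega_R)\big). \tag{8}$$

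Choose $\delta>0$ such that

$$|\Omega|\Big(\prod_j(1/|A_j|+\delta)^{1/p}+\delta\Big)\le2s^*,$$

and take $\theta$ from Lemma 1. Call $v$ *influential* if some $g_{v,j,\sigma}$ has a coordinate of influence greater than $\theta$. Composing with $X_j$ in every coordinate preserves influences and commutes with $N_\gamma$. Hence, by Claim 1 and Lemma 1, (8) is at most $2s^*$ whenever $v$ is not influential.

To bound the fraction $\alpha$ of influential vertices, label each of them with such a coordinate. For a right vertex $v'$, list the coordinates of influence at least $\theta/2$ in some $g_{v',j,\sigma}$. The list has size at most $\Lambda=2\sum_j|\Sigma_j|/(\gamma\theta)$. Label $v'$ with a random member of its list, if there is one.

By convexity of influences, at least a $\theta/2$ fraction of the edges $e=(v,v')$ at an influential $v$ have $\pi_e^{-1}(\ell(v))$ in the list of $v'$. So $\zeta\ge\alpha\theta/(2\Lambda)$. Neither $\theta$ nor $\Lambda$ depends on $R$, and we may choose $\zeta$ small enough to force $\alpha\le s^*$. The test then accepts with probability at most $3s^*$, and (7) completes the proof. □

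A YES pair is an $F$-pair for every $F$ containing $f$, and the NO condition does not involve $F$. After adding unused features, we obtain the two other variants studied by Ahmad et al. (2025).

**Corollary 1.** Theorems 1 and 2 also hold for sensitive sets of any fixed size $k\ge1$, and for $F=\mathcal F$.

These gaps require features with many thresholds. If every feature has just one threshold, then a uniformly random choice of cells reaches each reachable leaf with probability at least $2^{-d}$. Its expected vote share is therefore at least $2^{-d}\max P$.

## 4 ENCODING AND ROUNDING THE GAP PROBLEM

We now show that the exponent of Theorem 2 cannot be improved. The algorithms in this section allow arbitrary rational leaves.

We begin with a single function $P=\sum_iw_iP_i$, where the weights form a probability distribution and each $P_i$ is a $[0,1]$-valued tree of depth at most $d$. Remove all guards whose outcome is forced by earlier guards. The inputs that reach a node $n$ then form a nonempty box $\prod_fI_f(n)$. We use a linear relaxation in the style of the encoding of Kantchelian et al. (2016).

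**Encoding inputs.** For each feature $f$, the variables of the program include a probability distribution $\mu_f$ on its cells.

**Encoding trees.** For each tree $i$, they include a probability distribution $q_i$ on its leaves. For every $i$, every $f$, and every interval $J$ that is a union of cells of $f$, we require

$$\sum_{\ell:\ I_f(\ell)\subseteq J}q_i(\ell)\le\mu_f(J). \tag{9}$$

**Encoding output.** We maximize $\sum_iw_i\sum_\ell q_i(\ell)P_i(\ell)$. The program has polynomial size. Each input gives a feasible solution of point masses, so the optimum is at least $\max P$.

**Rounding.** Let $\mu'_f$ be the equal mixture of $\mu_f$, the point mass on the leftmost cell, and the point mass on the rightmost cell. We sample the features independently from these distributions. A leaf $\ell$ is reached with probability $\mu'(\ell)=\prod_f\mu'_f(I_f(\ell))$.

**Lemma 2.** Let $d\ge2$. For every feasible solution and every tree $i$, the leaves with

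$$\log\frac1{\mu'(\ell)}\le\kappa d^2+O(d^{3/2}\log d)$$

have $q_i$-mass at least $3/4$. The implicit constant is absolute.

*Proof.* Write $q(n)$ for the $q_i$-mass of the leaves below $n$. At a node testing $f$, call the child whose $f$-interval has smaller $\mu'_f$-mass *light*, and the other child *heavy*. Ties are broken arbitrarily.

Consider the path $n_0,n_1,\dots$ from the root to a leaf $\ell$, where step $t$ leads to $n_t$. A *closing step* for $f$ is a step that tests $f$, goes to the light child, and is not the first test of $f$. If $f$ has a closing step, take the last one, and let $t(f)$ be the preceding step that tests $f$. We say that $f$ is *anchored* at $t(f)$.

We discard two sets of leaves, each of mass at most $1/8$, and prove the bound for the others.

**Discarding thin leaves.** Let $n$ be a non-root node whose parent tests $f$. Consider the initial and final segments $J$ of $I_f(n)$ that are unions of cells and satisfy $\mu_f(J)<q(n)/(16d)$. Discard every leaf below $n$ whose $f$-interval lies in such a segment.

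Apply (9) to the longest such initial segment and to the longest such final segment. This shows that the mass discarded at $n$ is at most $q(n)/(8d)$. The masses of all non-root nodes sum to at most $d$, so we discard at most $1/8$ in total.

Now take a remaining leaf with $q(\ell)>0$. The first test of a feature leaves a half-line, which has $\mu'_f$-mass at least $1/3$. A heavy step retains at least half of the mass. An unanchored feature that is tested $k_f$ times therefore contributes a factor of at least $3^{-k_f}$ to $\mu'(\ell)$.

For an anchored feature, the interval after its last closing step is an initial or final segment of $I_f(n_{t(f)})$. This interval contains $I_f(\ell)$, so its $\mu_f$-mass is at least $q(n_{t(f)})/(16d)$. All later steps on $f$ are heavy, and $\mu_f'\ge\mu_f/3$. The feature thus contributes at least $3^{-k_f}q(n_{t(f)})/(16d)$. Multiplying the contributions gives

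$$\log\frac1{\mu'(\ell)}\le\sum_{f\text{ anchored}}\log\frac1{q(n_{t(f)})}+O(d\log d). \tag{10}$$

**A family of codes.** Let $M=\lceil\sqrt d\,\rceil$. A *profile* is a sequence $u_1\ge\dots\ge u_d$ with entries in $\{1/M,2/M,\dots,1\}$. There are at most $(d+1)^M$ profiles.

Given a profile, we assign to each edge of the tree at step $t$ a *saving* $\Delta_t\in[0,1]$ and a *length* $L_t=(1-\Delta_t)/u_t$, as follows.

- If this is the first test of the feature, both edges have $\Delta_t=1-u_t$.
- Otherwise, let $u\ge u_t$ be the profile entry at the previous test of that feature. The heavy edge has $\Delta_t=u-u_t$. The light edge has $\Delta_t=\max\{u-u_t,\ \beta(u)\}$.

**Claim 2.** The two edges leaving any internal node satisfy $\sum2^{-L_t}\le1$.

*Proof (of claim).* At a first test, both lengths are 1. At any other test, the heavy length is

$$1+\frac{1-u}{u_t}\ge\frac1u\ge1.$$

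If the light edge has the same saving, we are done. If not, its length is

$$\frac{1-\beta(u)}{u_t}\ge\frac{1-\beta(u)}u=-\log(1-2^{-1/u}).$$

The sum is then at most $2^{-1/u}+(1-2^{-1/u})=1$.

**Claim 3.** Every root-to-leaf path satisfies $\sum_tu_tL_t\le d-\sum_{f\text{ anchored}}\psi(u_{t(f)})$.

*Proof (of claim).* Suppose that step $t$ tests $f$. By induction, the savings of the steps on $f$ up to and including $t$ sum to at least $1-u_t$. If $f$ is anchored, the next step on $f$ after $t(f)$ is light, and it saves at least $\beta(u_{t(f)})$. The total saving on $f$ is therefore at least $\psi(u_{t(f)})$. The claim follows because all savings are nonnegative and $u_tL_t=1-\Delta_t$.

**Discarding rare leaves.** We next use the standard comparison between probabilities and code lengths (Barron, 1985). Let $L(n)$ be the total length of the path to $n$, and put $Z=8d(d+1)^M$. Discard the leaves below any node that satisfies $q(n)<2^{-L(n)}/Z$ for some profile.

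By Claim 2, the numbers $2^{-L(n)}$ at any one depth sum to at most 1. Each choice of a profile and a depth thus discards mass at most $1/Z$, and the total is at most $1/8$. Every node on a remaining path satisfies

$$\log\frac1{q(n)}\le L(n)+O(\sqrt d\log d) \tag{11}$$

for all profiles simultaneously.

**Choosing the profile.** Fix a leaf that survives both rounds, and let $K\le d$ be its number of anchored features. If $K=0$, then (10) already gives the bound.

Otherwise, let $K_t$ be the number of features with $t(f)\ge t$. Let $u_t$ be the smallest allowed entry that is at least $K_t/K$. The anchors are distinct steps, so $K_{t(f)}$ takes each of the values $1,\dots,K$ once. Since $\psi$ is Lipschitz,

$$\sum_f\psi(u_{t(f)})\ge\sum_{k=1}^K\psi(k/K)-O(K/M)\ge K\Psi-O(\sqrt d).$$

Lengths are nonnegative, so Claim 3 gives

$$\sum_fL(n_{t(f)})=\sum_tK_tL_t\le K\sum_tu_tL_t\le Kd-K^2\Psi+O(d^{3/2})\le\frac{d^2}{4\Psi}+O(d^{3/2}).$$

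Combining this with (1), (10) and (11) proves the lemma. □

**Theorem 3.** There are numbers $s_d=2^{-\kappa d^2-O(d^{3/2}\log d)}$ such that the following holds for each fixed $d\ge2$. Given an ensemble $c$ of depth at most $d$ and any set $F$ with $\lambda(c,F)\ge1/2$, one can find an $F$-pair of level at least $s_d$ in deterministic polynomial time. In particular, $\mathrm{Gap}_d(a,s_d)$ is solvable in polynomial time for every $a>1/2$.

*Proof.* Let $4s_d\le1$ be the lower bound on $\mu'(\ell)$ in Lemma 2, and suppose first that $\max P\ge1/2$. The leaves that meet this bound contribute at least $1/2-1/4$ to the optimum of the linear program. Each of them is reached with probability at least $4s_d\ge4s_dq_i(\ell)$. The rounded input therefore has $\mathbb EP\ge s_d$.

Expectations of $P$ under product distributions can be computed exactly. By fixing one feature at a time, we find an input with $P(x)\ge s_d$. The same procedure applies to $1-P$, and to restrictions of either function.

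To obtain a pair, call a feature *frequent* if the trees that test it have total weight at least $1/2$. There are at most $2^{d+1}$ frequent features. We enumerate their cells in both members of a pair, requiring agreement outside $F$. For the choice that matches a pair of level at least $1/2$, the procedure finds extensions $x$ and $x'$ with $P(x)\ge s_d$ and $1-P(x')\ge s_d$.

Starting from $x$, change the features outside $F$ to their values in $x'$, one at a time. No frequent feature changes cell, so each step changes $P$ by less than $1/2$. If the final point $z$ has $P(z)\ge s_d$, output $(z,x')$. Otherwise, some point $z$ along the way satisfies

$$s_d\le P(z)<s_d+\tfrac12\le1-s_d,$$

and we output $(z,z)$. □

A pair of level below $1/2$ does not exhibit a change of class. Its role is to refute the NO case of Definition 3.2. Together, Theorems 2 and 3 locate the threshold for that problem.

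**Corollary 2.** Assume the UGC, and fix $a\in(1/2,1)$ and $b>0$. For all sufficiently large $d$, the problem $\mathrm{Gap}_d(a,2^{-bd^2})$ is NP-hard if $b<\kappa$, and is solvable in polynomial time if $b>\kappa$.

For shallow trees, a sufficiently high level lets us find an actual change of class. The proof is in Appendix A.2.

**Theorem 4.** An $F$-pair of level greater than $1/2$ can be found in polynomial time in each of the following cases:

1. the depth is 1 and $\lambda(c,F)\ge1/2+\delta$, for any fixed $\delta>0$;
2. the depth is at most 3, $|F|$ is bounded by a constant, and $\lambda(c,F)\ge1-\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.

Unless P = NP, the depths in parts 1 and 2 of Theorem 1 are therefore both the smallest possible.

## 5 CONCLUSION

The hardness of sensitivity verification persists far from the decision boundary. Constant margins are hard to detect from depth 2, and almost unanimous reversals are hard to detect from depth 4. Under the UGC, the widest hard gap at depth $d$ has exponent $(\kappa+o(1))d^2$. These are worst-case results, and the reductions have large constants. We have not determined the exact critical levels at depths 2 and 3, nor whether Theorem 2 holds with level exactly 1.

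## A ADDITIONAL PROOFS

### A.1 Proof of Lemma 1

Let $Y:\Omega\to\mathbb R^N$ list an orthonormal basis of the mean-zero functions on $\Omega$. Every function $g$ on $\Omega^R$ has a unique expansion $Q_g(Y(\omega_1),\dots,Y(\omega_R))$, where $Q_g$ is affine in each of its $R$ vector arguments. Let $\Gamma=(\Gamma_1,\dots,\Gamma_R)$ consist of independent standard Gaussian vectors in $\mathbb R^N$.

**Fact 3** (invariance principle; Mossel, 2010; Isaksson & Mossel, 2012, Section 3). Fix $\Omega$, $\gamma,\delta\in(0,1)$ and a Lipschitz function $\Phi:\mathbb R^K\to\mathbb R$. There is a $\theta>0$, independent of $R$, with the following property. If $f_j:\Omega^R\to[0,1]$ and all influences of every $g_j=N_\gamma f_j$ are at most $\theta$, then

$$\big|\mathbb E\,\Phi(g_1,\dots,g_K)-\mathbb E\,\Phi(Q_{g_1}(\Gamma),\dots,Q_{g_K}(\Gamma))\big|\le\delta.$$

**Fact 4** (Chen et al., 2015, Theorem 1(i)). Let $Z_1,\dots,Z_K$ be jointly Gaussian vectors, each standard, whose joint covariance matrix is at most $pI$. Then $\mathbb E\prod_jh_j(Z_j)\le\prod_j(\mathbb E\,h_j(Z_j)^p)^{1/p}$ for all nonnegative measurable functions $h_j$.

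*Proof of Lemma 1.* Choose matrices $C_j$ such that $C_jY$ lists an orthonormal basis of the mean-zero functions of $X_j$. Then $C_jC_j^\top=I$. Condition (3) says that the covariance of $(C_1Y,\dots,C_KY)$ is at most $pI$. The vectors $Z_j=(C_j\Gamma_r)_{r\in[R]}$ therefore satisfy the hypothesis of Fact 4.

The function $g_j$ depends only on the values $X_j(\omega_r)$, so it has a multilinear expansion in the vectors $C_jY(\omega_r)$. By uniqueness of expansions, $Q_{g_j}(\Gamma)$ is a function of $Z_j$. Let $[t]$ denote the point of $[0,1]$ nearest to $t$, and put $h_j(Z_j)=[Q_{g_j}(\Gamma)]$.

Apply Fact 3 to $\Phi(t)=\prod_j[t_j]$ and to each $\Phi(t)=[t_j]$, and take the smallest of the resulting values of $\theta$. We obtain

$$\mathbb E\prod_jg_j\le\mathbb E\prod_jh_j+\delta,\qquad \mathbb E h_j^p\le\mathbb Eh_j\le\mathbb Eg_j+\delta .$$

Fact 4 now gives the result. □

### A.2 Proof of Theorem 4

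**Fact 5** (Zwick, 1998; see Barto & Kozik, 2016, for a deterministic algorithm). For every $\delta>0$ there are an $\varepsilon>0$ and a polynomial-time algorithm with the following guarantee. Given a weighted 2-CNF formula in which some assignment violates at most an $\varepsilon$ fraction of the weight, it finds an assignment that violates at most a $\delta$ fraction.

*Proof of part 1.* The score is a constant plus $\sum_fc_f(x_f)$, where $\sum_f\max|c_f|\le W$. For $f\in F$, choose $x_f$ to maximize $c_f$ and $x'_f$ to minimize it. By hypothesis, some assignment to the other features then gives $c(x)\ge2\delta W$ and $c(x')\le-2\delta W$.

For $f\notin F$, round the values of $c_f$ down to multiples of $\delta W/|\mathcal F|$. The rounded partial sums take $O(|\mathcal F|/\delta)$ values, so dynamic programming finds one assignment for each attainable rounded total. Two assignments with the same rounded total have true totals within $\delta W$ of each other. One of the assignments found therefore has $c(x)>0>c(x')$. □

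*Proof of part 2.* Enumerate the cells of the features in $F$ for both $x$ and $x'$, and consider the choice that matches a pair of level at least $1-\varepsilon_0$. It remains to choose the shared features.

Say that tree $i$ *flips* if $P_i(x)\ge3/4$ and $P_i(x')\le1/4$. If the flipping trees have weight greater than $2/3$, then the pair has level greater than $1/2$. At the promised pair,

$$\sum_iw_i\big(1-P_i(x)+P_i(x')\big)\le2\varepsilon_0,$$

so the trees that do not flip have weight at most $8\varepsilon_0$.

**Claim 4.** The condition that a tree flips is a conjunction of at most 16 clauses. Each clause has at most two literals, which are guards on shared features or their negations.

*Proof (of claim).* If one input reaches a leaf without meeting a guard on $F$, then both inputs reach that leaf, and the tree does not flip. For $x$, we forbid all such leaves. We also forbid the leaves with $P_i<3/4$ whose guards on $F$ agree with the chosen cells. For $x'$, we do the same with $P_i>1/4$. The tree flips exactly when neither input reaches a leaf forbidden for it.

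A path that contains a guard on $F$ has at most two other guards, so it is excluded by a clause of length at most two. The same is true of a path of length at most two. Finally, a leaf at depth 3 with no guard on $F$ above it is forbidden together with its sibling. We exclude both by excluding their parent, which takes a clause of length two. There are at most eight leaves for each input, which proves the claim.

Introduce a Boolean variable $b_{f,t}$ for each guard $f<t$ with $f\notin F$, and give each clause of tree $i$ the weight $w_i$. These variables must also respect the order of the thresholds.

Let $o_{f,t}$ be the total weight of the trees that contain the guard $f<t$, and put $O_f=\sum_to_{f,t}$. A tree has at most seven guards, so $\sum_fO_f\le7$. For all $t<t'$, add the clause $b_{f,t}\Rightarrow b_{f,t'}$ with weight $o_{f,t}o_{f,t'}/O_f$.

The total weight is less than 20, and the promised pair violates weight at most $128\varepsilon_0$. Set aside any empty clauses, whose weight is also at most $128\varepsilon_0$. Pad the total to 20 with a unit clause on a new variable. If $\varepsilon_0$ is a small enough absolute constant, Fact 5 finds an assignment that violates weight at most $\delta=1/300$, including the empty clauses.

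We now convert this assignment into feature values. Let $\delta_f$ be the violated weight among the order clauses of $f$, and put $r_f=\sqrt{\delta_fO_f}$. A value of $f$ corresponds to a cut in its sorted list of thresholds: the guards to the left of the cut are false and those to the right are true.

For a given cut, let $A$ be the $o$-weight of the variables on the left that are assigned true. Let $B$ be the $o$-weight of the variables on the right that are assigned false. Every pair with one variable from each set violates an order clause, so $AB\le r_f^2$.

Choose the rightmost cut with $A\le r_f$. If it is the last cut, then $B=0$. Otherwise the next variable is true, and moving the cut past it makes $A>r_f$ without changing $B$. In both cases $B\le r_f$.

The chosen feature values therefore disagree with the Boolean assignment on guards of total $o$-weight at most

$$2\sum_f\sqrt{\delta_fO_f}\le2\sqrt{7\delta}.$$

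A tree flips unless it has a violated clause or contains one of these guards. The trees that do not flip thus have weight at most $\delta+2\sqrt{7\delta}<1/3$, and the pair has level greater than $1/2$. □
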